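# Which Irreducible Representations Does an Equivariant Graph Network Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies invariant graph networks whose hidden features are confined to a chosen set of irreducible representations of the symmetric group. Sverdlov, Springer and Dym suggested such features as a low-dimensional replacement for the $n^K$-dimensional tensors of a $K$-IGN. We determine how far this replacement can go.

We first give the exact separation power of networks that keep all irreducibles up to a given level, both for pointwise activations and for Clebsch–Gordan products. Our main result concerns individual irreducibles. For every Young diagram with $k$ boxes, $2\le k<K$, we construct two graphs that can be separated using that irreducible and lower levels, but not using all the other irreducibles of level at most $k$. This refines the Weisfeiler–Leman hierarchy into a strict hierarchy indexed by sets of Young diagrams. It also shows that the smallest hidden space retaining the power of a $(k+1)$-IGN has dimension $I_k\binom nk+O(n^{k-1})$, where $I_k$ is the number of involutions in $S_k$.

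## 1 Introduction

Higher-order graph networks pay for their expressive power with large hidden features. A $K$-IGN (Maron et al., 2019a) alternates equivariant linear maps with pointwise activations on tensors of order $K$. It separates the same graphs as the $(K-1)$-dimensional folklore Weisfeiler–Leman (WL) test (Maron et al., 2019b; Geerts & Reutter, 2022). Its power therefore grows strictly with $K$ (Cai et al., 1992).

A tensor space splits into many irreducible representations, and by Schur's lemma a linear layer treats each isomorphism type separately. Sverdlov et al. (2025) used this to describe the layers of several permutation equivariant architectures. They closed by suggesting that, for $K>2$, irreducibles could yield models whose intermediate features are smaller than those of a $K$-IGN. Spherical CNNs work in this way: they store a few irreducibles, return to a grid to apply the activation, and project back (Cohen et al., 2018).

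To use this idea one must know which irreducibles can be discarded. The WL hierarchy does not answer this, because it only counts tensor indices. Schur's lemma does not answer it either, because an activation can move information between irreducibles.

We answer the question here. The irreducibles occurring in tensors of order $K$ are spaces $V_\mu$ indexed by partitions with $|\mu|\le K$. We call $|\mu|$ the *level*, and the dimension of $V_\mu$ is of order $n^{|\mu|}$. Our contributions are as follows.

- We characterize networks that use all irreducibles of level at most $k$ by homomorphism counts. Pointwise activations correspond to tree decompositions with separators of size at most $k$, and Clebsch–Gordan products correspond to branchwidth at most $k$.
- We show that a missing level cannot be compensated by a stronger nonlinearity, even one of order linear in $n$.
- We show that at each level from $2$ to $K-1$, every irreducible supplies separation power that the others cannot replace. This classifies the resulting architectures and determines, to leading order, the least hidden dimension that retains the power of a $K$-IGN.

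## 2 Related work

**Irreducibles in Permutation Equivariant Networks.** The decomposition of tensor spaces under $S_n$ is classical (see Benkart & Halverson, 2019). Thiede et al. (2020) and Sverdlov et al. (2025) apply such decompositions to linear layers. Pacini et al. (2025a,b) study separation and universality when the hidden spaces are permutation representations, and show that multiplicities do not affect separation. Our Lemma 3.2 is an analogue for irreducibles, in the spirit of the one-dimensional features of Bravo et al. (2024).

**Higher-Order Networks with Smaller Features.** Folklore networks match a $(k+1)$-IGN with features of size $n^k$ (Maron et al., 2019b; Azizian & Lelarge, 2021). Feng et al. (2023) keep this size while aggregating over several vertices at once. Morris et al. (2019) and Zhao et al. (2022) index features by sets or multisets. Restricting to symmetric matrices leads to Jordan schemes, which need not arise from coherent configurations (Muzychuk et al., 2022). That result is the closest precedent we know for Theorem 5.1, and corresponds to $K=3$ and $\mu=(1,1)$.

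**Homomorphism Counts and Lower Bounds.** Dvořák (2010) and Dell et al. (2018) describe WL by homomorphism counts. Their method has been extended to many architectures (Zhang et al., 2024) and to symmetric circuits (Dawar et al., 2026), and we follow it in Theorems 4.1 and 4.2. Austrin et al. (2019) use branch decompositions to contract homomorphism forms, and Puny et al. (2023) analyze low-order contraction models. Our lower bounds start from the parity graphs of Cai et al. (1992), in the form used by Fürer (2001). The new ingredient is to superpose many contradictory parity gadgets, with signs that cancel in all irreducibles but one.

## 3 Preliminaries

All representations are real. The group $S_n$ acts on $\mathcal T^r=\mathbb R^{n^r}$ by relabeling vertices. Graphs are simple unless stated otherwise, and are given by adjacency matrices $X\in\mathcal T^2$. We compare graphs with the same number $n$ of vertices, and take $n$ to be at least twice every tensor order in use.

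Equivariant multilinear maps between tensor spaces are spanned by *diagram maps* (Maron et al., 2019a; Benkart & Halverson, 2019). A diagram map partitions the input and output index positions into blocks, forces the indices in each block to be equal, and sums over the blocks with no output position.

**Irreducibles of tensor spaces.** For a partition $\mu$, let $V_\mu$ be the irreducible representation of $S_n$ with shape $(n-|\mu|,\mu)$. It is absolutely irreducible. Let $P_k$ be the set of partitions of size at most $k$. The notation $\kappa\subseteq\mu$ means inclusion of Young diagrams.

For $\mu\vdash k$, let $\chi_\mu$ be the corresponding character of $S_k$, and put
$$f^\mu=\chi_\mu(1),\qquad e_\mu=\frac{f^\mu}{k!}\sum_{\pi\in S_k}\chi_\mu(\pi)\,\pi .$$
We call the two-sided ideal $e_\mu\mathbb R[S_k]$ the *$\mu$-block*. The group $S_k$ acts on $\mathcal T^k$ by permuting index positions. Let $Y_\mu$ be the space of tensors that are fixed by $e_\mu$ and supported on injective tuples.

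**Lemma 3.1.** *Let $\mu\vdash k$.*

1. *$Y_\mu$ is a direct sum of $f^\mu$ copies of $V_\mu$ and of copies of spaces $V_\kappa$ with $\kappa\subsetneq\mu$. Moreover, $\dim V_\mu=f^\mu\binom nk+O(n^{k-1})$.*
2. *The irreducibles occurring in $\mathcal T^k$ are the $V_\kappa$ with $\kappa\in P_k$. All copies of $V_\mu$ lie in $Y_\mu$.*
3. *A tensor in $Y_\mu$ that sums to zero along every index lies in the $V_\mu$-isotypic component.*

These facts are standard, and we recall the proof in Appendix A.

**Networks with irreducible features.** Fix a continuous non-polynomial activation $\sigma$. A *network of order $K$* with hidden space $H$ has the form
$$h_0=0,\qquad h_{\ell+1}=R_\ell\,\sigma\big(U_\ell h_\ell+W_\ell(X)\big).$$
Here $U_\ell:H\to(\mathcal T^K)^c$ and $R_\ell:(\mathcal T^K)^c\to H$ are linear and equivariant, and $W_\ell$ is affine and equivariant. In the last layer, $R_\ell$ is an invariant linear functional. The depth and the number $c$ are arbitrary.

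The network is *over $\Lambda$* if $H$ is a sum of copies of spaces $V_\mu$ with $\mu\in\Lambda$. Irreducibles of level above $K$ receive no signal. The case $\Lambda=P_K$ has the separation power of the $K$-IGN.

We write $\Lambda\preceq_K\Lambda'$ if every pair of graphs separated by an order-$K$ network over $\Lambda$ is also separated by an order-$K$ network over $\Lambda'$.

Every function on a finite subset of $\mathbb R^c$ is a linear combination of functions $\sigma(\langle a,\cdot\rangle+b)$ (Pinkus, 1999, Theorem 5.1). So, on a finite set of inputs, a layer can keep its stored features and append any tensor of the form
$$T(v_1,\dots,v_r)=\sum_{v_{r+1},\dots,v_s}\varphi\big(\text{entries of $X$ and of stored tensors, indexed from }v_1,\dots,v_s\big). \tag{1}$$
Here $s\le K$ and $\varphi$ is arbitrary. The only requirement is that $T$ lie in a subrepresentation built from $\Lambda$.

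**Lemma 3.2.** *On a finite set of inputs, every network over $\Lambda$ agrees with a network of the same order whose hidden space is $\bigoplus_{\mu\in\Lambda}V_\mu$.*

*Proof.* Let $h_{\mu,1},\dots,h_{\mu,m}\in V_\mu$ be the components of a hidden state, and let $\iota$ range over a basis of the equivariant maps $V_\mu\to\mathcal T^K$. The vectors $\big((\iota h_{\mu,j})(v)\big)_{j\le m}$ take finitely many values as $X$, $\iota$ and $v$ vary. Choose a linear functional $\alpha$ that is injective on these values, and store only $\bar h_\mu=\sum_j\alpha_jh_{\mu,j}$.

Each entry of the next activation at $v$ is a function of the numbers $(\iota\bar h_\mu)(v)$ and $W_\ell(X)(v)$. It can therefore be reproduced by interpolation. ∎

Thus separation power depends only on which irreducibles are present.

## 4 Networks with all irreducibles up to a given level

### 4.1 Pointwise activations

Let $\mathcal F(K,k)$ be the class of graphs with a tree decomposition in which bags have at most $K$ vertices and adjacent bags share at most $k$ vertices.

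**Theorem 4.1.** *Let $2\le k\le K$. Two graphs $G,G'$ are separated by an order-$K$ network over $P_k$ if and only if $\hom(F,G)\ne\hom(F,G')$ for some $F\in\mathcal F(K,k)$.*

The proof is in Appendix B. Equal adjacent bags can be merged, so $\mathcal F(K,K-1)=\mathcal F(K,K)$. For $K\ge3$, all irreducibles of level $K$ can therefore be discarded. This is the known equivalence between IGNs and folklore networks, stated in terms of irreducibles.

### 4.2 Clebsch–Gordan products

The other common nonlinearity for irreducible features is the tensor product (Kondor et al., 2018). A *Clebsch–Gordan network of level $k\ge2$* starts from $h_0=(1,X)$ and sets $h_{\ell+1}=\beta_\ell(h_\ell,h_\ell)$. The maps $\beta_\ell$ are bilinear and equivariant, all hidden irreducibles have level at most $k$, and the output is a scalar.

**Theorem 4.2.** *Two graphs $G,G'$ are separated by a Clebsch–Gordan network of level $k$ if and only if $\hom(F,G)\neq\hom(F,G')$ for some $F$ of branchwidth at most $k$.*

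This is also proved in Appendix B. Robertson & Seymour (1991) showed that
$$\mathrm{bw}(F)\le \mathrm{tw}(F)+1\le\max\{2,\lfloor 3\,\mathrm{bw}(F)/2\rfloor\}.$$
Level $k$ therefore lies between the $k$-IGN and the $\lfloor 3k/2\rfloor$-IGN.

### 4.3 A missing level cannot be replaced

**Theorem 4.3.**

1. *For each $k\ge2$ there is $c_k>0$ with the following property. For all large $n$, some pair of $n$-vertex graphs is separated by a $(k+1)$-IGN, but by no network over $P_{k-1}$ of order at most $c_kn$.*
2. *For $K\ge4$, Clebsch–Gordan networks of level $k$ separate every pair separated by a $K$-IGN if and only if $k\ge K$.*

The proof is in Appendix E. On finitely many inputs, an equivariant polynomial layer of degree $d$ on tensors of order at most $k$ is a layer of order $(d+1)k$. Part 1 therefore also covers all polynomial layers up to a degree linear in $n$.

## 5 Removing a single irreducible

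Level $k$ contains one irreducible for each partition of $k$, and their dimensions differ by factors as large as $(k!)^{1/2-o(1)}$. One might hope to keep a few small ones and recover the rest through the activation. Our main theorem shows that, at a fixed order, none of them can be recovered from the others.

**Theorem 5.1.** *Let $2\le k<K$ and $\mu\vdash k$. For all large $n$ there are two $n$-vertex graphs such that:*

*(a) some order-$K$ network over $P_{k-1}\cup\{\mu\}$ separates them;*

*(b) no order-$K$ network over $P_k\setminus\{\mu\}$ separates them;*

*(c) if $K=k+1$, no order-$K$ network over $\{\nu:\nu\not\supseteq\mu\}$ separates them.*

The proof is in Appendices C and D. The idea is to take $k$ core positions, each carrying a bit, and attach many gadgets to them. Each gadget orders the positions and asserts that the sum of the bits is even, or that it is odd.

Reading a gadget occupies all $K$ indices of a layer, so no layer can compare two gadgets directly. Storing an assertion occupies all $k$ indices of a feature, so the network must sum over the gadgets. What survives is a function $m:S_k\to\mathbb Z$, the signed number of gadgets with each ordering. We arrange that $m=2\chi_\mu$ in one graph and $m=0$ in the other.

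Call $\Lambda$ *initial* if it contains $P_1$ and, together with any partition, all partitions of smaller size. An initial set keeps some complete levels and an arbitrary part of the next one. Let $I_k=\sum_{\mu\vdash k}f^\mu$, which is the number of $\pi\in S_k$ with $\pi^2=1$.

**Theorem 5.2.** *Let $K\ge3$ and $k=K-1$.*

1. *For initial sets, $\Lambda\preceq_K\Lambda'$ if and only if $\Lambda\cap P_k\subseteq\Lambda'$.*
2. *Let $\Lambda$ be closed under removing boxes. Order-$K$ networks over $\Lambda$ have the separation power of the $K$-IGN if and only if $\Lambda\supseteq P_k$.*
3. *For large $n$, let $H$ have least dimension among the hidden spaces for which order-$K$ networks have the separation power of the $K$-IGN on $n$-vertex graphs. Then $H$ contains each irreducible of level $k$ exactly once and none of higher level, and*
$$\dim H=I_k\binom nk+O(n^{k-1}).$$

*Proof.* For part 1, suppose $\Lambda\cap P_k\subseteq\Lambda'$. Then either $\Lambda\subseteq\Lambda'$ or $P_k\subseteq\Lambda'$. In the second case $\Lambda'$ has full power by Theorem 4.1. Conversely, take $\mu\in(\Lambda\cap P_k)\setminus\Lambda'$ and put $j=|\mu|\ge2$. Since both sets are initial, $\Lambda\supseteq P_{j-1}\cup\{\mu\}$ and $\Lambda'\subseteq P_j\setminus\{\mu\}$. Theorem 5.1 gives $\Lambda\not\preceq_K\Lambda'$.

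For part 2, sufficiency is Theorem 4.1. If $\Lambda\not\supseteq P_k$, then $\Lambda$ omits some $\mu\vdash k$ and every partition containing it. Theorem 5.1(c) applies.

For part 3, Theorem 4.1 and Lemma 3.2 show that $\bigoplus_{\mu\in P_k}V_\mu$ suffices. By Lemma 3.1 it has the stated dimension. A minimal $H$ has no irreducible of level $K$, since these have dimension $\Theta(n^K)$. It has none of higher level, since these are unused. It contains every $V_\mu$ with $\mu\vdash k$ by Theorem 5.1(b), and only once by Lemma 3.2. ∎

**Examples.**

1. **Order three.** The two large irreducibles of Sverdlov et al. (2025) are $\mathcal V_5\cong V_{(1,1)}$ and $\mathcal V_6\cong V_{(2)}$. The antisymmetric space $\mathcal V_5$ does not occur in an undirected input. A network of order three and level two nevertheless needs it to match the 3-IGN on undirected graphs.

2. **Higher orders.** For the 4-, 5- and 6-IGN, the optimal hidden dimensions are asymptotic to $\frac23n^3$, $\frac5{12}n^4$ and $\frac{13}{60}n^5$. Initial sets give exactly $1+\sum_{j=2}^{K-1}(2^{p(j)}-1)$ different separation powers, where $p$ is the partition function.

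3. **Sets and multisets.** Functions of vertex sets of size at most $K$ involve only one-row partitions. By Theorem 5.1(c) with $\mu=(1^{K-1})$, an order-$K$ network with such hidden features is strictly weaker than the $K$-IGN for every $K\ge3$. Multisets of size at most $K$ add only $(K-2,1)$ in the top two levels, so the same conclusion holds for them when $K\ge4$.

**Conclusion.** Irreducible features can shrink the hidden space of a $(k+1)$-IGN to about $I_k\binom nk$ coordinates without losing separation power, and at the same order no further saving in the leading term is possible. Each irreducible of level $k$ accounts for pairs of graphs that the others miss.

These results concern stored features and worst-case separation. Activations are still evaluated on $n^K$ tuples, and we do not bound depth, activation channels or numerical precision. Two questions remain open: how arbitrary sets $\Lambda$ compare, and which irreducibles of level $k$ are needed to match a $(k+1)$-IGN when the order is much larger than $k$.

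## A Irreducible decomposition of tensor spaces

*Proof of Lemma 3.1.* Functions on injective $k$-tuples form the representation induced from $\mathbb R[S_k]\otimes\mathbf 1$ on $S_k\times S_{n-k}$. Hence $Y_\mu$ consists of $f^\mu$ copies of $\mathrm{Ind}(S^\mu\otimes\mathbf 1)$, where $S^\mu$ is the irreducible of $S_k$ with character $\chi_\mu$. By Pieri's rule, this induced representation contains $V_\mu$ once, and its other constituents are distinct $V_\kappa$ with $\kappa\subsetneq\mu$.

Every orbit of non-injective tuples is isomorphic to an orbit of shorter injective tuples, which gives part 2. The induced representation has dimension $f^\mu\binom nk$, and its lower constituents embed in $\mathcal T^{k-1}$. This completes part 1.

For part 3, every copy of a lower-level irreducible in $\mathcal T^k$ lies in the image of an equivariant map from $\mathcal T^{k-1}$. Consider a diagram map $\mathcal T^{k-1}\to\mathcal T^k$. If two output positions share a block, its values vanish on injective tuples. Otherwise some output position forms a block by itself, and its values do not depend on that index. In both cases they are orthogonal to the given tensor. ∎

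**Storing masked tensors.** Let $M$ be a $0/1$ tensor of order $k$ that is a pointwise function of stored entries. Suppose that $M=1$ only on injective tuples, and on at most one ordering of each $k$-set. If $T$ is supported where $M=1$, then
$$T=\frac{k!}{(f^\mu)^2}\;M\cdot(e_\mu T)\qquad\text{entrywise}. \tag{2}$$
Indeed, at a tuple where $M=1$, only the identity permutation contributes to $e_\mu T$. A network over $P_{k-1}\cup\{\mu\}$ can store $e_\mu T\in Y_\mu$, and so it can use the entries of $T$ in (1).

## B Proofs of the homomorphism characterizations

A *labeled graph* is a multigraph $F$ with a tuple of distinguished vertices, possibly repeated. Its homomorphism tensor counts homomorphisms from $F$ as a function of the images of these vertices. On simple input graphs, a loop makes the count zero and parallel edges can be merged. So allowing multigraphs does not change either theorem. By Lemma 3.1, we may regard hidden features as tensors of order $k$.

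*Proof of Theorem 4.1.* Call a labeled graph *admissible* if it has a decomposition as in $\mathcal F(K,k)$ with all labels in one bag. Identifying two vertices that lie in a common bag enlarges neither a bag nor an intersection of adjacent bags.

Fix $G$ and $G'$. We claim that each hidden feature is a linear combination of homomorphism tensors of admissible graphs, with the same coefficients for both inputs.

On the finitely many values that occur, $\sigma$ agrees with a polynomial. Expand this polynomial, and expand $U_\ell$, $W_\ell$ and $R_\ell$ into diagrams. Up to identifications within bags, each resulting term takes a new bag of $K$ vertices and attaches single edges and admissible graphs to it. Each is attached along at most $k$ labeled vertices. The output labels lie in the new bag or are new isolated vertices, and we place them together in one further bag. The result is admissible. This proves the claim by induction, and the same argument applies to the scalar output.

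Conversely, root a decomposition of $F\in\mathcal F(K,k)$ and assign each edge to a bag containing it. For each bag, count the homomorphisms of the part of $F$ at or below it, as a function of the vertices shared with the parent bag. This tensor has order at most $k$ and is obtained from the tensors of the children by (1). At the root we obtain $\hom(F,\cdot)$. ∎

*Proof of Theorem 4.2.* In a labeled graph, the *interface* of an edge set $D$ consists of the vertices incident with $D$ that are labeled or incident with an edge outside $D$. Call the graph *$k$-splittable* if its edge set can be split recursively in two, down to single edges, so that every set that arises has an interface of size at most $k$. Edgeless graphs are included. Without labels, this is the definition of branchwidth at most $k$.

A bilinear diagram map takes the disjoint union of two labeled graphs and identifies some labeled vertices. It then chooses at most $k$ new labels among the formerly labeled vertices and new isolated ones. For an edge set inside either factor, the new interface lies in the image of the old one. The interface of the full edge set consists of new labels. So the operation preserves $k$-splittability. By induction, the output is a linear combination of homomorphism counts from graphs of branchwidth at most $k$.

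Conversely, take a splitting of $F$. For each set $D$ in it, store the homomorphism tensor of $D$ with its interface labeled. Every vertex common to the two parts of $D$ lies in both of their interfaces. Hence one bilinear diagram map computes the tensor of $D$ from those of its parts. Isolated vertices of $F$ only contribute powers of $n$. ∎

In both converse directions, each edge of $F$ may use its own stored matrix in place of $X$.

## C Fourier analysis of twisted graphs

### C.1 The graphs

Let $\Gamma$ be a *base graph* with edge set $E$ and with colored vertices and edges. We identify edge sets with vectors over $\mathbb F_2$, and write $\delta(u)$ for the set of edges at $u$. Each vertex $u$ is given a subspace $Z_u\le\mathbb F_2^{\delta(u)}$, its *fiber*. The fiber is *ordinary* if it consists of all vectors of even weight.

For a *twist* $\tau\in\mathbb F_2^E$, the graph $X_\tau$ has vertices $(u,z)$ with $z\in Z_u$. We join $(u,z)$ to $(u',z')$ when $f=uu'\in E$ and $z_f+z'_f=\tau_f$. The vertex $(u,z)$ inherits the color of $u$.

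We remove the colors by adding auxiliary vertices whose adjacencies do not depend on $\tau$.

- For each base edge, add a *marker* adjacent to the whole of both end fibers, and give it the color of that edge. Edge colors are distinct from vertex colors.
- Number the colors $1,\dots,q$, and let $L$ exceed all degrees so far, for all $\tau$. Add a clique on $(q+2)L$ vertices, and join each vertex of color $j$ to the first $jL$ of them.
- Add isolated vertices until there are $n$ vertices.

A vertex has color $j$ exactly when its degree lies in $[jL,(j+1)L)$. A network can therefore recover the colors using level one.

Suppose the edges of color $\phi$ join vertices of two different colors $\alpha$ and $\beta$. For $v$ of color $\alpha$ and $v'$ of color $\beta$, let $S_\phi(v,v')$ be $2X_\tau(v,v')-1$ times the number of their common markers of color $\phi$. Set $S_\phi=0$ elsewhere. Then
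$$S_\phi\big((u,z),(u',z')\big)=(-1)^{z_f+z'_f+\tau_f} \tag{3}$$
when $f=uu'$ has color $\phi$ and $u$ has color $\alpha$, and all other entries vanish. This matrix is computed by (1) with three indices. It can be stored over $P_2$. Using the vertex colors as a mask in (2), it can also be stored over $P_1\cup\{\mu\}$ for either $\mu\vdash2$.

### C.2 Frequencies

An edge set $D\subseteq E$ defines a character of each fiber,
$$\psi^D_u(z)=(-1)^{\sum_{f\in D\cap\delta(u)}z_f}.$$
Its *boundary* $\partial D$ is the set of base vertices at which this character is nontrivial. Note that $\partial(D+D')\subseteq\partial D\cup\partial D'$. A vertex with an ordinary fiber lies outside $\partial D$ exactly when $D$ contains all or none of its edges.

Let $A$ be a group of automorphisms of $\Gamma$ that preserve the colors and map fibers to fibers. Each $h\in A$ induces a vertex permutation taking $X_\tau$ to $X_{h\tau}$. Translating the fibers by $\gamma\in\prod_uZ_u$ takes $X_\tau$ to the graph whose twist on $f=uu'$ is $\tau_f+\gamma_u(f)+\gamma_{u'}(f)$.

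Call a family of tensors $(T_\tau)_\tau$ *covariant* if each of these permutations takes $T_\tau$ to the tensor of the new twist. Equivariant maps preserve covariance. Expand
$$T_\tau=\sum_{D\subseteq E}(-1)^{\tau(D)}\,\widehat T_D,\qquad \tau(D)=\sum_{f\in D}\tau_f,$$
and call $D$ a *frequency* at the tuple $v$ if $\widehat T_D(v)\ne0$. Covariance is equivalent to
$$\gamma\,\widehat T_D=\prod_u\psi_u^D(\gamma_u)\,\widehat T_D,\qquad h\,\widehat T_D=\widehat T_{hD}. \tag{4}$$

Let $B(v)$ be the set of base vertices whose fibers contain an entry of $v$. Translations at all other base vertices fix $v$. Therefore
$$\widehat T_D(v)\neq0\quad\Longrightarrow\quad\partial D\subseteq B(v). \tag{5}$$

### C.3 The cancellation lemma

Let $\mathcal S$ be a collection of edge sets containing $\emptyset$ and all single edges. For a set $B$ of base vertices, put
$$\mathcal D(B)=\mathrm{span}_{\mathbb F_2}\{D\in\mathcal S:\partial D\subseteq B\}.$$
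Let $\mathcal E$ be an $A$-invariant collection of edge sets. If $\mathcal E\neq\emptyset$, we assume that $A$ preserves a set of $k$ base vertices, the *core*. We identify the core with $[k]$ and write $\bar h\in S_k$ for the action of $h$ on it. Consider two conditions.

- **(C1)** If $|B|\le K$, $D\in\mathcal D(B)$ and $|\partial D|\le k$, then $D\in\mathcal S\cup\mathcal E$.
- **(C2)** Every $D\in\mathcal E$ has $\partial D=[k]$, and $\psi_i^{hD}=\psi_i^D$ for all $h\in A$ and $i\in[k]$.

Call a twist *$\mu$-pure* if $\sum_{h\in A}(-1)^{\tau(hD)}\,\bar h$ lies in the $\mu$-block for every $D\in\mathcal E$.

**Lemma C.1.** *Assume (C1) and (C2), and let $\mu\vdash k$. Take an order-$K$ network over $P_k\setminus\{\mu\}$ or, if $K=k+1$, over $\{\nu:\nu\not\supseteq\mu\}$. On $\mu$-pure twists, its output depends only on the values $\tau(D)$ for $D\in\mathcal S$ with $\partial D=\emptyset$.*

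*If $\mathcal E=\emptyset$, the same holds for all twists and all order-$K$ networks over $P_k$.*

*Proof.* **Step 1: the form of a layer.** Let $y_\ell$ be the activation of layer $\ell$. We claim that
$$y_{\ell+1}=\sigma\Big(W(X)+\Pi y_\ell+\sum_jU_jR_jy_\ell\Big), \tag{6}$$
where all maps are equivariant and the following hold. Each entry of $\Pi y$ at $v$ is a linear combination of entries of $y$ at reorderings of $v$. Each $R_j$ maps into $\mathcal T^k$, and its image contains no copy of $V_\mu$.

A hidden irreducible of level at most $k$ embeds in $\mathcal T^k$, so it contributes a term $U_jR_j$.

Now let $V_\nu$ be a hidden irreducible of level $K=k+1$. Its contribution from one channel to another is an equivariant endomorphism $J$ of $\mathcal T^K$ with $V_\nu$-isotypic image. By Lemma 3.1, this isotypic component lies in $Y_\nu$ and has multiplicity $f^\nu$. The $\nu$-block is a matrix algebra of size $f^\nu$ acting unitally on it, so it supplies all its equivariant endomorphisms.

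Choose $\rho$ in the $\nu$-block that agrees with $J$ on this component. Let $\Pi$ restrict a tensor to injective tuples and then apply $\rho$. The image of $J-\Pi$ lies in $Y_\nu$ and contains no $V_\nu$. It therefore consists of spaces $V_\kappa$ with $\kappa\subsetneq\nu$. These have level at most $k$, and $\kappa\ne\mu$ because $\nu\not\supseteq\mu$. So $J-\Pi$ is a sum of terms $U_jR_j$, which proves (6).

**Step 2: a modified computation.** Run (6) on all twists at once, but delete the Fourier coefficients indexed by $\mathcal E$ from each family $R_jy_\ell$. By (4), this preserves covariance. We claim that all frequencies of the modified $y_\ell$ at $v$ lie in $\mathcal D(B(v))$.

The frequencies of $X_\tau$ are $\emptyset$ and single edges, so they lie in $\mathcal S$. By induction, each frequency of $R_jy_\ell$ lies in some $\mathcal D(B)$ with $|B|\le K$. Its boundary has size at most $k$ by (5). By (C1), only frequencies in $\mathcal S$ remain after the deletion.

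Linear maps create no new frequencies, and by (5) those present at $v$ have boundary in $B(v)$. The map $\Pi$ only combines tuples with the same set $B(v)$. Hence all frequencies of the pre-activation at $v$ lie in $\mathcal D(B(v))$. Equivalently, as a function of $\tau$, it is constant on the cosets of $\mathcal D(B(v))^\perp$. Applying $\sigma$ preserves this, which proves the claim.

The frequencies of the scalar output have empty boundary. By (C1) and (C2), they lie in $\mathcal S$. So the modified output has the required dependence on $\tau$. If $\mathcal E=\emptyset$, nothing was deleted, and the absence of $V_\mu$ has not been used. This proves the last assertion of the lemma.

**Step 3: the deleted terms cancel.** Let $T=R_jy_\ell$ in the modified computation, before deletion, and let $D\in\mathcal E$. By (5), $\widehat T_D$ is supported on tuples with $v_i=(\pi(i),z_i)$ for some $\pi\in S_k$. By (4) and (C2), there is a function $b:S_k\to\mathbb R$ such that on these tuples
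$$\widehat T_{hD}(v)=b(\bar h^{-1}\pi)\prod_{i=1}^k\psi^D_{\pi(i)}(z_i)\qquad\text{for all }h\in A.$$
Up to a positive factor, the contribution of the orbit of $D$ to $T_\tau$ is therefore
$$v\longmapsto\Big(\sum_{h\in A}(-1)^{\tau(hD)}\,b(\bar h^{-1}\pi)\Big)\prod_{i=1}^k\psi^D_{\pi(i)}(z_i).$$

Suppose $\tau$ is $\mu$-pure. As a function of $\pi$, the first factor is the product in $\mathbb R[S_k]$ of an element of the $\mu$-block with $b$, so it lies in the $\mu$-block. Permuting index positions translates $\pi$ on the right and leaves the second factor unchanged. Hence the tensor lies in $Y_\mu$. It sums to zero along every index, because each $\psi_i^D$ is nontrivial. By Lemma 3.1, it is $V_\mu$-isotypic.

This tensor also lies in the image of $R_j$, as does every Fourier coefficient of $T$. That image contains no $V_\mu$, so the tensor is zero. Thus the deletion changes nothing at a $\mu$-pure twist. By induction, the modified and the true computations agree there. ∎

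## D Proof of Theorem 5.1

### D.1 The case $(k,K)\ne(2,3)$

**Construction.** We first define a template graph. Its *bag* is $[K]$, and its *core* is $[k]$. For every $k$-subset $e\subset[K]$ other than $[k]$, add $k+1$ *apexes*, each adjacent to exactly the vertices of $e$. There are no other edges. The core vertices share one color. Every other vertex and every edge has its own color.

Let $m_0=2f^\mu$. For each $g=(\pi,j)\in S_k\times[m_0]$, take a copy of the template, called a *gadget*. Identify its core vertex $i$ with the vertex $\pi(i)$ of a common core $[k]$. This is the base graph $\Gamma$. Let $Q_g$ and $E_g$ be the bag and the edge set of gadget $g$.

Vertices outside the core have ordinary fibers. The fiber of a core vertex $i$ consists of the vectors $z$ for which
$$x(z)=\sum_{f\in E_g\cap\delta(i)}z_f$$
does not depend on $g$. Thus $i\notin\partial D$ exactly when $D\cap\delta(i)$ is a union of an even number of the sets $E_g\cap\delta(i)$.

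The group $A=S_k\times S_{m_0}$ acts on the gadgets by $(\rho,\eta)(\pi,j)=(\rho\pi,\eta(j))$, and on the core by $\rho$. For a twist $\tau$, put
$$m_\tau(\pi)=\sum_{j=1}^{m_0}(-1)^{\tau(E_{(\pi,j)})}.$$
The signs can be prescribed independently, and $\chi_\mu$ takes integer values in $[-f^\mu,f^\mu]$. So there are twists $\tau,\tau'$ with
$$m_\tau=2\chi_\mu,\qquad m_{\tau'}=0.$$
Our two graphs are $X_\tau$ and $X_{\tau'}$.

**Proof of (b) and (c).** If a vertex $u$ of gadget $g$ lies outside $\partial D$, then $D$ contains all or none of the edges of $g$ at $u$. We say accordingly that $u$ has *status* $1$ or $0$ in $g$. Status is additive over edge sets whose boundaries avoid $u$. Two adjacent vertices of $g$ outside $\partial D$ have the same status.

Suppose $|\partial D|\le k$. We claim that all vertices of the nonempty set $Q_g\setminus\partial D$ have the same status in $g$.

If two of them lie in a common $k$-subset other than the core, they share $k+1$ apexes. One of these lies outside $\partial D$, so their statuses agree. This covers every pair when $k\ge3$.

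When $k=2$, it remains to compare the two core vertices, assuming both lie outside $\partial D$. We can do so through any other vertex of $Q_g\setminus\partial D$. If there is none, then $K\ge4$ forces $\partial D=Q_g\setminus[2]$. Every other gadget then has constant status. The number of gadgets with status $1$ is even at each core vertex, so the two core vertices also agree in $g$.

This proves the claim. Write $s_g(D)$ for the common status, and set
$$\mathcal S=\{D:|\partial D|\le k,\ s_g(D)=0\text{ for all }g\},\qquad \mathcal E=\{E_g\}_g.$$
The collection $\mathcal S$ contains $\emptyset$ and all single edges. Its only member with empty boundary is $\emptyset$, since gadgets are connected.

To verify (C1), let $D\in\mathcal D(B)$ with $|B|\le K$ and $|\partial D|\le k$. If $Q_g\not\subseteq B$, additivity at a vertex of $Q_g\setminus B$ gives $s_g(D)=0$. Since bags have $K$ vertices, $B$ contains at most one bag. So either $D\in\mathcal S$, or $s_g(D)=1$ for exactly one $g$.

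In the second case, a core vertex outside $\partial D$ would have status $1$ in exactly one gadget, which is impossible. Hence $\partial D=[k]$. Every gadget remains connected when its core is removed, and every edge has an end outside the core. It follows that $D=E_g$, and (C1) holds.

Condition (C2) holds because $\psi_i^{E_g}(z)=(-1)^{x(z)}$ is nontrivial and independent of $g$. Finally, for $g=(\pi_0,j)$,
$$\sum_{h\in A}(-1)^{\tau(hE_g)}\,\bar h=(m_0-1)!\,\Big(\sum_\pi m_\tau(\pi)\,\pi\Big)\pi_0^{-1}.$$
The same formula holds for $\tau'$, so both twists are $\mu$-pure. Lemma C.1 now gives (b) and (c).

**Proof of (a).** Compute the matrices $S_{pq}$ of (3) for all template edges $pq$, with $p$ the apex. For an apex $p$ attached to $e=\{q_1<\dots<q_k\}$, compute
$$H_p(v_1,\dots,v_k)=\sum_w\prod_{i=1}^kS_{pq_i}(w,v_i).$$
This uses $k+1\le K$ indices.

The tensor $H_p$ vanishes unless the $v_i$ lie over the copies of the $q_i$ in one gadget. That gadget is unique, because $e$ contains a vertex outside the core. On such tuples, writing $z_i$ for the fiber coordinate of $v_i$ and using the edges of that gadget,
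$$H_p(v)=2^{k-1}\prod_{i=1}^k(-1)^{z_i(pq_i)+\tau(pq_i)}.$$

We store $H_p$ by (2). For $k=2$, the vertex colors provide the mask. For $k\ge3$, fix $q\in e\setminus[k]$. For each other $q'\in e$, store the matrix
$$\sum_w|S_{pq}(w,v)|\,|S_{pq'}(w,v')|.$$
It is positive exactly when $v$ and $v'$ lie over the copies of $q$ and $q'$ in one gadget. The conjunction of these conditions is a valid mask. Indeed, the vertex over $q$ is identified by its color, and its gadget determines the positions of the others.

Next compute
$$\Phi(v_1,\dots,v_k)=\sum_{v_{k+1},\dots,v_K}\ \prod_pH_p\big((v_q)_{q\text{ adjacent to }p}\big).$$
In a nonzero term, $v_1,\dots,v_K$ lie over the bag of a single gadget $g$, in template order. The fiber bits sum to zero at each non-core vertex and to $x(z_i)$ at each core vertex. The twists sum to $\tau(E_g)$. So, for a constant $C>0$,
$$\Phi(v)=C\,m_\tau(\pi)\prod_{i=1}^k(-1)^{x(z_i)}\qquad\text{when }v_i=(\pi(i),z_i),\ \pi\in S_k,$$
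and $\Phi$ vanishes elsewhere. On both inputs $\Phi$ lies in $Y_\mu$, so it can be stored. The output $\sum_v\Phi(v)^2$ is positive on $X_\tau$ and zero on $X_{\tau'}$. ∎

### D.2 The case $(k,K)=(2,3)$

Let $\varepsilon=1$ if $\mu=(2)$, and $\varepsilon=-1$ if $\mu=(1,1)$.

**Construction.** The base graph has core $\{1,2\}$, joined by an edge $c$ with its own color. For each type $t\in\{a,b\}$ and each $\pi\in S_2$, add a *middle* vertex of color $t$. Join it to $\pi(1)$ by an edge of color $t1$ and to $\pi(2)$ by an edge of color $t2$. The two paths of type $t$ form a 4-cycle $C_t$.

Middle vertices have ordinary fibers. A core fiber consists of the vectors that take a common value $x^a$ on both $a$-edges, a common value $x^b$ on both $b$-edges, and the value $x^a+x^b$ on $c$. The group $A=\{1,s\}$ swaps the core vertices and the two paths of each type.

Choose $\tau$ with $(-1)^{\tau(C_a)}=(-1)^{\tau(C_b)}=\varepsilon$, and obtain $\tau'$ by flipping $\tau_c$.

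**Proof of (b) and (c).** Write $D_t=D\cap C_t$, and call $D_t$ *closed* if it is $\emptyset$ or $C_t$. A core vertex lies outside $\partial D$ exactly when its numbers of $a$-, $b$- and $c$-edges in $D$ have the same parity. In particular, if $c\notin D$, then $\partial D$ consists of the vertices of odd degree in $D_a$ or in $D_b$.

Let $\mathcal S$ consist of the sets $D$ of the following two kinds:

- $c\notin D$, $|\partial D|\le2$ and $\partial D\ne\{1,2\}$;
- $c\in D$, and both $D_a$ and $D_b$ are closed.

Let $\mathcal E$ consist of the sets for which one of $D_a,D_b$ is a path from $1$ to $2$ and the other is closed.

To verify (C1), let $D\in\mathcal D(B)$ with $|B|\le3$ and $|\partial D|\le2$. If $\{1,2\}\not\subseteq B$, then no generator of $\mathcal D(B)$ contains $c$, and $D$ is of the first kind.

Otherwise we may assume, by symmetry, that $B$ contains no middle vertex of type $b$. Every generator then has a closed $b$-part, since a generator of the first kind cannot have boundary $\{1,2\}$. So $D_b$ is closed, and three cases remain.

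- If $D_a$ is closed, then $D\in\mathcal S$.
- If the odd vertices of $D_a$ are $1$ and $2$, then $D\in\mathcal E$.
- Otherwise $\partial D$ contains a middle vertex. Then $c\notin D$, since $c\in D$ would put both core vertices in $\partial D$ as well. Hence $D\in\mathcal S$.

For $D\in\mathcal E$ we have $\partial D=\{1,2\}$ and $sD=D+C_t$ for one type $t$. Since $\partial C_t=\emptyset$, condition (C2) holds. The sum defining purity equals $\pm(1+\varepsilon\bar s)$, so both twists are $\mu$-pure. No member of $\mathcal S$ with empty boundary contains $c$. Lemma C.1 gives (b) and (c).

**Proof of (a).** For $t\in\{a,b\}$, compute
$$\Phi_t(v,v')=\sum_wS_{t1}(w,v)\,S_{t2}(w,v').$$
When $v,v'$ lie over $\pi(1),\pi(2)$, this equals $2(-1)^{\tau(P)+x^t(v)+x^t(v')}$, where $P$ is the path indexed by $(t,\pi)$. It vanishes elsewhere. Hence $\Phi_t^\top=\varepsilon\Phi_t$, so $\Phi_t\in Y_\mu$ can be stored.

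The entrywise product $\Phi_a\Phi_b(2X_\tau-1)$ is a nonzero constant on pairs from different core fibers, and zero elsewhere. Flipping $\tau_c$ changes the sign of this constant. Its sum therefore separates the two graphs. ∎

## E Proof of Theorem 4.3

In both parts, all fibers are ordinary, all base vertices and edges have distinct colors, and $A$ is trivial. We compare two twists with different values of $\tau(E)$. A vertex outside $\partial D$ has status $1$ or $0$ according as $D$ contains all or none of its edges.

Choose one vertex in each fiber, multiply the entries (3) over all base edges, and sum over the choices. The result is a positive multiple of $(-1)^{\tau(E)}$. If $\Gamma$ has treewidth at most $k$, a $(k+1)$-IGN computes this sum as in Appendix B, and so separates the two graphs.

**Part 1.** Let $\Gamma$ have vertex set $[N]$, with $i$ adjacent to $j$ when $0<|i-j|\le k$. For $N>k$ it is $k$-connected and has treewidth $k$. Its degrees are at most $2k$, so the construction of Appendix C.1 uses $O_k(N)$ vertices before padding. For small enough $c_k$ we can thus take $N>c_kn\ge K$, where $K$ is the order of the network.

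Let $\mathcal S$ consist of the single edges and the sets $D$ with $|\partial D|\le k-1$ for which every vertex outside $\partial D$ has status $0$. Let $D\in\mathcal D(B)$ with $|B|\le K$ and $|\partial D|\le k-1$. Some base vertex lies outside $B$. It has status $0$ for every generator of $\mathcal D(B)$, and hence for $D$. Since $\Gamma-\partial D$ is connected, $D\in\mathcal S$.

So (C1) holds with $k-1$ in place of $k$ and $\mathcal E=\emptyset$. The only member of $\mathcal S$ with empty boundary is $\emptyset$. By Lemma C.1, the output of the network does not depend on the twist.

**Part 2.** Level $K$ suffices by Theorems 4.1 and 4.2 and the inequality $\mathrm{bw}\le\mathrm{tw}+1$. It remains to show that level $k=K-1\ge3$ does not.

Let $\Gamma$ consist of a bag $Q=[k+1]$, with $3k+1$ apexes attached to each $k$-subset of $Q$. It has treewidth at most $k$. As in Appendix D.1, if $|\partial D|\le k$, then the vertices of $Q\setminus\partial D$ have a common status $s(D)$.

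We claim that every frequency $D$ of a level-$k$ Clebsch–Gordan feature satisfies $|\partial D|\le k$ and $s(D)=0$. The first condition follows from (5). The second holds for the input.

A frequency of the next layer has the form $D=D_1+D_2$, where $D_1$ and $D_2$ are frequencies of the current one. Since $Q$ has $k+1\ge4$ subsets of size $k$, one of them, say $e$, is contained in none of $\partial D_1$, $\partial D_2$ and $\partial D$. Some apex $p$ of $e$ lies outside all three boundaries. For each of the three sets, $p$ is adjacent to a vertex of $Q$ outside its boundary, and so has the same status as that vertex. Additivity at $p$ gives
$$s(D)=s(D_1)+s(D_2)=0,$$
which proves the claim.

A frequency of the scalar output has empty boundary and status $0$. Since $\Gamma$ is connected, it is empty. The output therefore does not depend on the twist. ∎
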